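# Subexponential Alternating Minimization for Weighted K-Means and Well-Conditioned Error Measures

Claude

*Autonomous unpublished manuscript*

**Keywords:** Alternating Minimization, Local Optima, Weighted K-Means, Subexponential Algorithms, Oracle Complexity

## Abstract

Approximating a control function on $M$ states by $K$ constant agents leads to a functional that is linear in the control policy and non-linear in the controls. With squared error, this is the weighted $K$-means problem. Szymanski and Lemmon proposed an interior point alternating minimization for it and stated that it finds a local optimum in polynomially many iterations. A three-state example shows that their iterates need not approach one.

This paper gives a deterministic algorithm that finds an *exact, strict local minimum* using $2^{O(\sqrt{M\log K\log(\kappa M)})}$ minimizations over the controls. It assumes that there are more than $K$ distinct targets and that each state's error measure is smooth and strongly convex with condition number at most $\kappa$. The positive state probabilities and the dimension are arbitrary. For weighted $K$-means the running time is $2^{O(\sqrt M\log M)}$ times a polynomial in the input length. For fixed $K$ and $M^5\le\kappa\le2^M$, the exponent is optimal up to a constant factor among algorithms that access the error measures only through values, gradients and weighted minimizations.

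## 1 Introduction

A supervisory controller with limited resources must serve $M$ states with $K$ controls. Its design involves choosing the controls and choosing a policy that assigns them to states. Either choice is easy when the other is fixed, so it is natural to alternate between them. This paper asks how much work is needed to reach a local optimum in this way.

Szymanski and Lemmon [1, 2] placed the alternation inside a path following method with $n=KM$ variables. Their main result, Theorem 5.2 of [1], limits the change of the cost vector so that the iterate stays near the central path. From it they conclude, in Theorems 5.4 and 5.5, that a local optimum is found in $O(\sqrt n)$ iterations and $O(n^{3.5})$ operations. The proximity estimate is correct, but Section 3 shows that local optimality can fail.

Plain alternation with squared error is Lloyd's method [3]. Li, Metel and Takeda [4] modify it so that it stops at a true local optimum for weighted data, and they prove finite termination. Lloyd's method can need exponentially many iterations [5]. Polynomial bounds hold for a variant on equally weighted data of bounded spread [6], and for randomly perturbed data [7]. For smooth strongly convex measures, Ding et al. [8] prove a rate of decay for the gradients, which does not give an exact local minimum. The stronger requirement that no single reassignment followed by reoptimization should help is PLS-hard [9].

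One can also obtain a local optimum by computing a global one. Dynamic programming over subsets takes $2^{O(M)}$ steps, and the base $1.7297$ has been reached for $K=2$ and integer data of limited size [10]. Better bounds for squared error depend on the dimension $N$. They are $O(M^{KN+1})$ [11], $2^{\tilde O(M^{1-1/N})}$ for fixed $N$ [12], and $2^{o(M)}$ for $N=(\log M)^{o(1)}$ [13]. To our knowledge, no bound $2^{O(M^{1-c})}$ with $c>0$ was known for finding a local minimum with arbitrary probabilities and dimension, even for squared error and $K=2$.

The method proposed here finds a strict local minimum with

$$2^{O\left(\sqrt{M\,\log K\,\log(\kappa M)}\right)}$$

minimizations over the controls (Theorem 5.2). Here the error measures are smooth and strongly convex with condition number at most $\kappa$, and there are more than $K$ distinct targets. Squared error has $\kappa=1$. The bound involves no tolerance and does not depend on the probabilities, the dimension or the spread of the data.

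The bound is not polynomial, and in this generality no polynomial bound is possible. For $2\le K\le M/2$ and $M^5\le\kappa\le2^M$, every algorithm that only evaluates and minimizes the error measures needs $2^{\Omega(\sqrt{M\log\kappa})}$ such calls (Theorem 6.1). This includes interior point methods with any step rule. The lower bound does not cover squared error.

Several ingredients have precedents. Single-state transfers are due to Hartigan [14], and their gain is estimated in [6]. Relocating a redundant agent is a familiar heuristic [15]. Vavasis and Ye [16] group variables into layers by magnitude. Jurdziński, Paterson and Zwick [17] shorten a recursion for parity games by first searching all small sets. The new observation is that one alternation nearly minimizes over all fine layers at once, so that such a search can be confined to two adjacent layers.

Section 2 states the problem. Section 3 explains why the interior point method can fail. Section 4 gives the algorithm, and Section 5 bounds its work. Section 6 proves the lower bound, and Section 7 discusses what remains open.

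## 2 Control Formulation

Let $Z$ be a set of $M$ states. State $z$ has probability $p_z>0$, target $r_z\in\mathbb R^N$ and error measure $d_z(\theta)$. Put $f_z=p_zd_z$. There are $K\ge2$ agents. Agent $k$ applies the control $\theta_k$ and is chosen in state $z$ with probability $Q_{k|z}$. The design problem of [1] is

$$\begin{array}{ll}\text{Minimize}&\overline D(Q,\theta)=\sum_{z,k}Q_{k|z}\,f_z(\theta_k)\\ \text{Subject to:}&\sum_kQ_{k|z}=1,\quad Q_{k|z}\ge0,\quad\theta_k\in\mathbb R^N.\end{array}\tag{1}$$

We assume that $d_z$ is differentiable, has minimum value $0$ at $r_z$, and satisfies

$$\|u-v\|^2\le d_z(u)-d_z(v)-\nabla d_z(v)^T(u-v)\le\kappa\|u-v\|^2\quad\text{for all }u,v,\tag{2}$$

where $\kappa$ is known. We also assume that more than $K$ targets are distinct, since otherwise zero cost is trivially attained. Thus $K<M$ and the optimal value $D^*$ is positive. Throughout, $n=KM$ and $\log$ is to base 2.

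For a nonempty set $S$ of states, let $f_S=\sum_{z\in S}f_z$. Let $\theta_S$ be its minimizer and $m_S=\sum_{z\in S}p_z$ its *mass*. Summing (2), and then either expanding at $\theta_S$ or minimizing the quadratic bounds, gives

$$m_S\|v-\theta_S\|^2\le f_S(v)-f_S(\theta_S)\le\kappa m_S\|v-\theta_S\|^2,\tag{3}$$

$$\frac{\|\nabla f_S(v)\|^2}{4\kappa m_S}\le f_S(v)-f_S(\theta_S)\le\frac{\|\nabla f_S(v)\|^2}{4m_S}.\tag{4}$$

Together these imply

$$2m_S\|v-\theta_S\|\le\|\nabla f_S(v)\|\le2\kappa m_S\|v-\theta_S\|.\tag{5}$$

A *policy* will mean a map $\pi:Z\to\{1,\dots,K\}$. It *uses* the $M$ pairs $(z,\pi(z))$. Its cost $F(\pi)$ is the minimum of $\overline D$ over the controls. Since $\overline D$ is linear in $Q$, we have $D^*=\min_\pi F(\pi)$.

A policy is *full* if every agent serves some state. A full policy has unique optimal controls $\theta_k(\pi)$ and a minimizing cost vector $c_{zk}(\pi)=f_z(\theta_k(\pi))$. Computing these is one *evaluation*.

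A *violation* of a full policy is a pair $(z,b)$ with $b\ne\pi(z)$ and $c_{zb}(\pi)\le c_{z,\pi(z)}(\pi)$. The corresponding *transfer* gives $z$ to agent $b$. A full policy without violations is *stable*. The strict local minima of (1) are exactly the stable policies with their optimal controls (Lemma A.1).

## 3 Interior Points

The algorithm of [1] starts from uniform probabilities and arbitrary controls. At iteration $j$ it multiplies a weight $\alpha$ by a fixed factor larger than one and recenters the probabilities. It then computes their minimizing cost vector $\mathbf c^*$ and sets

$$\mathbf c^{(j+1)}=(1-\gamma_j)\mathbf c^{(j)}+\gamma_j\mathbf c^*,\qquad\gamma_j\le\frac{\delta_2-\delta_1}{\alpha^{(j+1)}Q_{\max}\|\mathbf c^*-\mathbf c^{(j)}\|}.\tag{6}$$

Here $0\le\gamma_j\le1$, $0<\delta_1<\delta_2\le1/2$, and $Q_{\max}$ is the largest probability. This rule preserves proximity to the central path, so the duality gap for the current cost vector tends to zero [1, Theorem 5.3 and Lemma A.2]. The difficulty is that the changes permitted by (6) are summable.

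**Example 3.1** Take squared error, $K=2$, and three equally likely states with targets $(-1,0)$, $(1,0)$ and $(9,0)$. Start from the controls $(-1,Y)$ and $(1,Y)$.

The initial differences $c_{z1}-c_{z2}$ are $-4/3$, $4/3$ and $12$. Proximity at the uniform point depends on the costs only through these differences, so fix any admissible schedule with $\alpha^{(0)}>0$, independent of $Y$. Since $Q_{\max}\ge1/2$, rule (6) gives

$$\sum_j\|\mathbf c^{(j+1)}-\mathbf c^{(j)}\|\le\Sigma:=\sum_j1/\alpha^{(j)}<\infty.$$

Every entry of $\mathbf c^{(j)}$ is therefore at least $Y^2/3-\Sigma$, whereas every entry of $\mathbf c^*$ lies in $[0,100/3]$. Hence $\sum_j\gamma_j=O(Y^{-2})$. For large $Y$, the three differences keep their signs and have modulus at least one at every iteration.

As the duality gap vanishes, the probabilities converge to the policy that separates the first state from the other two. Its optimal controls are $(-1,0)$ and $(5,0)$, and the second state strictly prefers the first agent. The limit is not locally optimal, whichever values of $\gamma_j$ satisfying (6) are used.

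The algorithm below always uses the full minimizing cost vector. It controls the rotation of the cost plane by restricting the policy to a face of the polytope on which every free variable has little influence on the controls.

## 4 Modified Alternating Minimization Algorithm

The algorithm has two parameters,

$$B=1024\kappa^3M^2,\qquad H=\left\lceil\sqrt{M\log K\log(\kappa M)}\right\rceil.$$

It runs in phases. Each phase begins at a full policy $\bar\pi$, called the *anchor*. Let $\bar\theta_k$ and $m_k$ be the control and mass of agent $k$ under $\bar\pi$, and put

$$\sigma^2=\frac{F(\bar\pi)}{2\kappa M},\qquad\rho_k=\frac{\sigma}{\sqrt{m_k}}.$$

The anchor is *separated* if $\|\bar\theta_a-\bar\theta_b\|\ge\rho_a$ for all $a\ne b$. If this fails for some $a,b$, a *relocation* first gives all states of $a$ to $b$. It then gives $a$ the single state whose cost is now largest, with costs measured at the old controls.

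For a separated anchor, the *influence* of a pair $(z,k)$ is

$$w_{zk}=\frac{p_z^2u_{zk}^2}{m_k},\qquad u_{zk}=\max\{\|r_z-\bar\theta_k\|,\ \rho_k\}.$$

The pairs are divided into *levels*. Put $t_0=\sigma^2$, and let level 0 contain the pairs with influence above $t_0/B$. For $\ell=1,2,\dots$, let $t_\ell$ be the largest remaining influence, and let level $\ell$ contain the remaining pairs with influence above $t_\ell/B$. This ends at some level $L\le n$. Put $t_\ell=0$ for $\ell>L$ and define

$$g_\ell=\frac{t_\ell}{128\kappa B},\qquad\text{so that}\quad g_{\ell+1}\le g_\ell/B.\tag{7}$$

The level of a transfer of $z$ from $a$ to $b$ is the smaller of the levels of $(z,a)$ and $(z,b)$.

The *face* $\mathcal F_\ell(\pi)$, of depth $\ell$, consists of the policies that use the same pairs of levels $0,\dots,\ell-1$ as $\pi$. Within it, a state that uses such a pair is fixed. Every other state chooses freely among its pairs of level at least $\ell$.

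An *alternation* on a face takes any member $\tau$ and evaluates it. It returns the member $\tau'$ that minimizes $\sum_zc_{z,\tau'(z)}(\tau)$, which is found state by state.

The *window* $W_\ell$ is the union of levels $\ell$ and $\ell+1$. Write $\binom a{\le j}=\sum_{i\le j}\binom ai$. A set $S\subseteq W_\ell$ is *small* if

$$\binom{|W_\ell|}{\le|S|}\le2^H.$$

There are at most $2^H$ small sets. A policy is *sparse at $\ell$* if the pairs it uses in $W_\ell$ form a small set.

The procedure **Refresh**$(\ell)$ replaces $\pi$ by the cheapest of the following policies:

- $\pi$ itself;
- the result of an alternation on $\mathcal F_\ell(\pi)$;
- for each small $S$, the result of an alternation on the members of $\mathcal F_\ell(\pi)$ that use exactly $S$ within $W_\ell$.

Each set in the last item is either empty, in which case it is skipped, or a face of depth $\ell+2$.

**Algorithm 4.1 (Modified Alternating Minimization)**

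```
Initialize.
    Let π be the policy of Lemma A.2, or any cheaper full policy.
loop                                               (one phase)
    Make π the anchor.
    if the anchor is not separated
        Perform a relocation.
    else
        Compute the levels and set ℓ = 0.
        repeat
            Refresh(ℓ+1), ..., Refresh(L), in this order.
            Test: if π has no violation, return π.
            Perform the transfer of any violation.
            Set ℓ to the level of that transfer.
        until (ℓ = 0)
```

Refreshes and transfers of positive level leave the pairs of level 0 unchanged. Every refresh and every test therefore takes place in $\mathcal F_1(\bar\pi)$.

## 5 Convergence

The first lemma shows that a phase makes substantial progress if its anchor is not separated.

**Lemma 5.1** *A relocation produces a full policy of cost at most $(1-\frac1{2M})F(\bar\pi)$.*

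**Proof:** By (3), giving the states of $a$ to $b$ raises the cost at the old controls by at most $\kappa m_a\rho_a^2=F(\bar\pi)/(2M)$. Giving the costliest state $z$ to $a$, with control $r_z$, removes at least a fraction $1/M$ of the total. The bound follows from $(1+\frac1{2M})(1-\frac1M)\le1-\frac1{2M}$.

The state $z$ had positive cost because $D^*>0$. A state that is alone with its agent after the merge has cost zero, so moving $z$ empties no agent. □

In the next three lemmas the anchor is separated. The first shows that it describes all of $\mathcal F_1(\bar\pi)$ accurately.

**Lemma 5.2** *Under any $\pi\in\mathcal F_1(\bar\pi)$, agent $k$ has mass in $[m_k/2,2m_k]$, and $\|\theta_k(\pi)-\bar\theta_k\|\le\rho_k/4$. In particular, $\pi$ is full.*

**Proof:** If $z$ enters or leaves agent $k$, then $(z,k)$ has positive level. Thus $w_{zk}\le m_k\rho_k^2/B$, which gives

$$p_zu_{zk}\le\frac{m_k\rho_k}{32\kappa M}.$$

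Since $u_{zk}\ge\rho_k$, the mass changes by at most $m_k/32$.

The agent's old cost has zero gradient at $\bar\theta_k$. By (5), each entering or leaving state changes this gradient by at most $2\kappa p_zu_{zk}$. The new gradient thus has norm at most $m_k\rho_k/16$, and (5) gives $\|\theta_k(\pi)-\bar\theta_k\|\le\rho_k/16$. □

The next lemma takes the place of the step rule (6). It bounds the effect of the rotation of the cost plane over a whole face.

**Lemma 5.3** *Let $\mathcal F\subseteq\mathcal F_1(\bar\pi)$ be a face of depth $\ell\ge1$. An alternation on $\mathcal F$ returns a policy of cost at most $\min_{\mathcal F}F+B^2g_\ell$.*

**Proof:** Let the alternation start at $\tau$ and return $\tau'$. Let $\tau^*$ minimize $F$ on $\mathcal F$, and let $S_k$ be the set of states it gives to agent $k$. Then

$$F(\tau')\le\sum_zc_{z,\tau'(z)}(\tau)\le\sum_zc_{z,\tau^*(z)}(\tau)=\sum_kf_{S_k}(\theta_k(\tau)).$$

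Let $j_k$ count the states given to $k$ by exactly one of $\tau$ and $\tau^*$. Then $j_k\le M$ and $\sum_kj_k\le2M$. Each such state has $w_{zk}\le t_\ell$, so (5) and Lemma 5.2 give

$$\|\nabla f_z(\theta_k(\tau))\|\le2\kappa p_z\cdot\tfrac54u_{zk}\le\tfrac52\kappa\sqrt{m_kt_\ell}.$$

The gradients of the states that $\tau$ gives to $k$ sum to zero at $\theta_k(\tau)$. Hence $\|\nabla f_{S_k}(\theta_k(\tau))\|\le\frac52\kappa j_k\sqrt{m_kt_\ell}$. As $S_k$ has mass at least $m_k/2$, inequality (4) yields

$$F(\tau')-F(\tau^*)\le\tfrac{25}8\kappa^2t_\ell\sum_kj_k^2\le8\kappa^2M^2t_\ell=B^2g_\ell.\qquad\square$$

On the other hand, every violation yields a definite gain, even if it is only a tie.

**Lemma 5.4** *Let $\pi\in\mathcal F_1(\bar\pi)$ have a violation whose transfer has level $\ell\ge0$. The transfer produces a full policy and lowers $F$ by more than $g_\ell$.*

**Proof:** Let $z$ move from $a$ to $b$. Write $\theta_k=\theta_k(\pi)$, and define $\xi\ge0$ by $f_z(\theta_a)=p_z\xi^2$. By (3) and the violation, both $\theta_a$ and $\theta_b$ lie within $\xi$ of $r_z$. Separation and Lemma 5.2 give

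$$2\xi\ge\|\theta_a-\theta_b\|\ge\tfrac12\max\{\rho_a,\rho_b\}.$$

For $k\in\{a,b\}$ it follows that $\rho_k\le4\xi$ and $\|r_z-\bar\theta_k\|\le2\xi$. Therefore

$$w_{zk}\le16p_z^2\xi^2/m_k.$$

Also $\xi>0$, so $z$ is not alone with $a$ and the new policy is full.

Let $G$ be the decrease in $F$. At the old controls the transfer does not raise the cost. The states remaining with $a$ have mass at most $2m_a$. Their gradient at $\theta_a$ is $-\nabla f_z(\theta_a)$, whose squared norm is at least $4p_z^2\xi^2$ by (4). Reoptimizing $\theta_a$ and using (4) again gives

$$G\ge\frac{p_z^2\xi^2}{2\kappa m_a}\ge\frac{w_{za}}{32\kappa}.$$

Alternatively, replace $\theta_b$ by $\theta_b+\lambda(r_z-\theta_b)$ with $0\le\lambda\le1$. By convexity, $z$ then costs at most $(1-\lambda)p_z\xi^2$. By (3), the cost of the other states of $b$ rises by at most $2\kappa m_b\lambda^2\xi^2$. Thus

$$G\ge\lambda\xi^2(p_z-2\kappa m_b\lambda).$$

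If $p_z\le4\kappa m_b$, the choice $\lambda=p_z/(4\kappa m_b)$ gives $G\ge w_{zb}/(128\kappa)$. Otherwise $\lambda=1$ gives $G\ge2\kappa m_b\xi^2\ge\sigma^2/8$.

We conclude that $128\kappa G\ge\min\{\sigma^2,w_{zk}\}$ for both $k=a$ and $k=b$. For the pair of level $\ell$, this minimum exceeds $t_\ell/B$. □

Lemmas 5.3 and 5.4 allow at most $B^2$ transfers of a level between two refreshes of it. This alone would give a bound exponential in $L$. The search over small sets ensures that only a few levels can have transfers outstanding at the same time.

**Theorem 5.1** *A phase performs at most $(1+nB^2)^s$ tests, where $s=\lfloor2M\log(eK)/H\rfloor$.*

**Proof:** At a test, let $\nu_\ell$ count the transfers of level $\ell$ since the latest Refresh$(\ell)$, for $1\le\ell\le L$. From one test to the next, some $\nu_\ell$ increases, the earlier entries are unchanged, and the later entries are reset to zero. The vectors $\nu$ therefore increase lexicographically and are distinct. It suffices to count the possible vectors.

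Fix a test, with policy $\pi$, and a level $\ell$. Let $\pi_\ell$ be the output of the latest Refresh$(\ell)$. Since then there have been only transfers of level at least $\ell$ and refreshes of levels greater than $\ell$. These preserve the face $\mathcal F=\mathcal F_\ell(\pi_\ell)$ and never raise $F$. Lemma 5.3 gives $F(\pi_\ell)\le\min_{\mathcal F}F+B^2g_\ell$, so $\nu_\ell\le B^2$ by Lemma 5.4.

Let $\tau\in\mathcal F$ be sparse at $\ell$. The refresh performed an alternation on the face of depth $\ell+2$ containing $\tau$. By Lemma 5.3 and (7),

$$F(\pi_\ell)\le F(\tau)+B^2g_{\ell+2}\le F(\tau)+g_\ell.$$

If $\nu_\ell\ge1$, then $F(\pi)<F(\pi_\ell)-g_\ell\le F(\tau)$ for every such $\tau$. Since $\pi\in\mathcal F$, we conclude that

$$\nu_\ell\ge1\quad\Longrightarrow\quad\pi\text{ is not sparse at }\ell.$$

Now let $j_\ell$ be the number of pairs that $\pi$ uses in $W_\ell$. Windows with indices of the same parity are disjoint, and $\pi$ uses $M$ pairs in all. If $\pi$ fails to be sparse at $d$ indices of one parity, then the product over those indices satisfies

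$$2^{dH}\le\prod_\ell\binom{|W_\ell|}{\le j_\ell}\le\binom n{\le M}\le(eK)^M.$$

The middle inequality holds because different choices of subsets of disjoint windows have different unions, each of size at most $M$.

Thus $\nu$ has at most $s$ nonzero entries. It is described by a list of $s$ items, each either blank or a position with a value. There are at most $(1+nB^2)^s$ such lists. □

The main result follows by adding up the work of all phases.

**Theorem 5.2** *Assume (2), positive probabilities, and more than $K$ distinct targets. Algorithm 4.1 returns a strict local minimum of (1), of cost no larger than that of its initial policy. It uses*

$$2^{O\left(\sqrt{M\log K\log(\kappa M)}\right)}$$

*evaluations. The number of other arithmetic operations is at most this bound times a polynomial in $M$ and $N$. The implied constants are absolute.*

**Proof:** No step raises $F$, and the returned policy is stable. By Lemma A.1 it is a strict local minimum.

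Since $\log(1+nB^2)=O(\log(\kappa M))$, Theorem 5.1 allows $2^{O(H)}$ tests in a phase. Each test is preceded by at most $n\le M^2$ refreshes, and each refresh takes $O(2^H)$ evaluations. A phase therefore takes $2^{O(H)}$ evaluations.

Let $J$ be the number of phases. Every phase but the last ends with a relocation or a transfer of level 0. By Lemmas 5.1 and 5.4, it multiplies the cost by at most $1-1/(256\kappa^2MB)$. The initial cost is at most $2\kappa MD^*$, so $\log J=O(\log(\kappa M))$. The anchors are distinct, so also $\log J\le M\log K$. The geometric mean of these bounds gives $\log J=O(H)$.

Computing the levels, listing one small set and minimizing a linear cost on a face each take polynomially many operations. □

**Corollary 5.1** *For weighted $K$-means with rational data and more than $K$ distinct points, a strict local minimum can be computed in polynomial space and in time $2^{O(\sqrt{M\log K\log M})}$ times a polynomial in the input length. The exponent is $O(\sqrt M\log M)$ for all $K$, and $O(\sqrt{M\log M})$ for fixed $K$.*

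**Proof:** Take $\kappa=1$. The optimal controls are weighted means. Only the squares of $\sigma$, $\rho_k$ and $u_{zk}$ are needed, so all quantities are rational. Each is computed afresh from the data and a bounded number of policies, and so has polynomial length. The small sets can be listed one at a time. □

The proof of Theorem 5.1 used the functional only through Lemmas 5.3 and 5.4. It therefore applies to concave quadratic programs on a cube as well.

**Corollary 5.2** *Let $\Gamma$ be an $M\times M$ positive semidefinite matrix with positive diagonal, where $M\ge2$. A strict local minimum of $F(x)=h^Tx-x^T\Gamma x$ on $[0,1]^M$ can be found with $2^{O(\sqrt{M\log M})}$ arithmetic operations.*

**Proof:** Regard the vertices as policies with $K=2$, without requiring them to be full. Give both pairs of coordinate $i$ the influence $\Gamma_{ii}$. Leave level 0 empty, and take $B=M^2$, $g_\ell=t_\ell/B$ and $H=\lceil\sqrt{M\log M}\rceil$. Let an alternation minimize the linearization of $F$. Let a violation be an edge leaving the current vertex with nonpositive directional derivative.

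The linearization at $x$ exceeds $F(x')$ by $(x'-x)^T\Gamma(x'-x)$. On a face of depth $\ell$ this lies between $0$ and $M^2t_\ell=B^2g_\ell$, because $|\Gamma_{ij}|\le\sqrt{\Gamma_{ii}\Gamma_{jj}}$. Along an edge of level $\ell$ it exceeds $g_\ell$. The conclusions of Lemmas 5.3 and 5.4 on costs thus hold.

By Theorem 5.1, one run of the inner loop reaches a vertex without violations within the stated bound. All edge derivatives there are positive, so it is a strict local minimum. □

## 6 Lower Bound

Consider algorithms that know the probabilities and learn about the error measures through two kinds of *calls*:

- Given $\theta$, return all values $f_z(\theta)$ and gradients $\nabla f_z(\theta)$.
- Given $\lambda_z\ge0$, not all zero, return the minimizer of $\sum_z\lambda_zf_z$.

All other computation is free. The targets take $M$ calls to find, and the minimizing cost vector of any $Q$ that uses every agent takes $2K$ calls. The model thus contains both Algorithm 4.1 and the method of [1].

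**Theorem 6.1** *There is an absolute constant $c>0$ with the following property. Let $M$ be sufficiently large, $2\le K\le M/2$ and $M^5\le\kappa\le2^M$. Suppose a randomized algorithm finds a strict local minimum of (1) with probability at least $1/2$ on every instance of Section 2 with $K$ agents, at most $M$ states and dimension at most $M$. Then in the worst case it makes at least $2^{c\sqrt{M\log\kappa}}$ calls.*

The proof hides a long path, as in Aldous's bound for local search [18]. It limits progress along the path in the manner of randomized lower bounds for convex optimization [19]. The notation introduced below is local to this section.

Fix integers $R\ge2$ and $L\ge1$, and put

$$T=R^L,\quad m=\lceil160L\ln R\rceil,\quad N=(L+1)m,\quad C=5NR^2,\quad\delta=\frac1{4CN}.$$

A point $y\in\Omega=[-1-\delta,1+\delta]^N$ consists of *registers* $y^1,\dots,y^{L+1}$ of length $m$. Register $\ell$ has scale $v_\ell=\varepsilon^2R^{-\ell}$, where $\varepsilon>0$ is chosen later. The hidden path is a sequence of strings $s_1,\dots,s_T\in\{\pm1\}^m$.

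For $0\le\ell\le L$, let $[t]_\ell$ be $t$ rounded down to a multiple of $R^{L-\ell}$. A *step* is a pair $P=(t,j)$ with $1\le t\le T$, where either $j=L+1$, or $1\le j\le L$ and $R^{L-j}$ divides $t$. Steps are ordered by increasing $t$ and then by decreasing $j$. The last step is $(T,1)$.

The step $(t,j)$ *writes* $s_t$ into register $j=j(P)$. Its *requirements* are the following pairs of a register and a string:

- $(\ell,s_{[t-1]_\ell})$, for each $1\le\ell<j$ with $[t-1]_\ell>[t-1]_{\ell-1}$;
- $(j+1,s_t)$, if $j\le L$.

This describes a base-$R$ counter that stores one string for each nonzero digit. It has two properties.

**(a)** Each requirement of a step is required or written by the preceding step. The two steps have the same requirements in registers with index below both of their write registers.

This is immediate when $(t,j-1)$ follows $(t,j)$. When $(t+1,L+1)$ follows $(t,j)$, the last nonzero digit of $t$ is in position $j$. Then $[t]_\ell=[t-1]_\ell$ for $\ell<j$ and $[t]_\ell=t$ for $\ell\ge j$, which gives the claim.

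**(b)** The string written by a step is $s_1$, a required string, or the successor of a required string. Indeed, $(t,L+1)$ requires $s_{t-1}$ when $t>1$.

Associate with $P=(t,j)$ the affine function

$$\psi_P(y)=\sum_{P'<P}4mv_{j(P')}+v_j\bigl(2m+\langle y^j,s_t\rangle\bigr)+C\sum_{(\ell,s)}v_\ell\bigl(\langle y^\ell,s\rangle-m\bigr),\tag{8}$$

where the last sum is over the requirements of $P$. Let $\Psi=\max_P\psi_P$. The first lemma identifies the steps that attain this maximum.

**Lemma 6.1**

*(i) If $y\in\Omega$ and $\psi_P(y)=\Psi(y)$, then $\langle y^\ell,s\rangle>m-1$ for every requirement $(\ell,s)$ of $P$.*

*(ii) On $\Omega$ we have $0\le\Psi\le Cv_1$.*

*(iii) Let $x\in\{\pm1\}^N$, and let $P=(t,j)$ be the last step such that $x^\ell=s$ for all its requirements $(\ell,s)$. Then $\Psi(y)=\psi_P(y)$ whenever $\|y-x\|_\infty\le\delta$. Moreover, if $x^1\ne s_T$, then $x^j\ne s_t$.*

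**Proof:** (i) Suppose a requirement $(\ell,s)$ of $P=(t,j)$ has $\langle y^\ell,s\rangle\le m-1$. Put $h=\min\{\ell,j\}$, so that $\ell-1\le h\le L$. Let $u=[t-1]_{h-1}$ and $P_0=(u+1,L+1)$. The requirements of $P_0$ are exactly those of $P$ in registers with index below $h$.

The steps from $P_0$ to $P$ have times in $(u,u+R^{L-h+1}]$ and write into registers $j'\ge h$. At most $R^{j'-h+1}$ of them write into register $j'$. Their numbers $4mv_{j'}$ therefore sum to at most $4NRv_h\le4NR^2v_\ell$.

The middle term of (8) lies in $[0,4mv_j]$. The additional requirements of $P$ are in registers with index at least $\ell$, and they contribute at most $-Cv_\ell+CN\delta v_\ell$. Hence

$$\psi_P(y)-\psi_{P_0}(y)\le\left(4NR^2-C+\tfrac14\right)v_\ell<0.$$

(ii) The first step has no requirements, so $\Psi\ge0$. The same count with $h=1$ gives $\psi_P\le(4NR+\frac14)v_1\le Cv_1$ for every $P$.

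(iii) A requirement that fails at $x$ has $\langle y^\ell,s\rangle\le m-2+m\delta\le m-1$. By (i), it suffices to compare $P$ with an earlier step $P'$ whose requirements hold at $x$. Let $h$ be the least write register among the steps from $P'$ to $P$.

At $x$, the last sum in (8) vanishes for both steps, and each middle term lies between $m$ and $3m$ times its scale. Thus $\psi_P(x)-\psi_{P'}(x)\ge mv_h$. By (a), this difference does not depend on registers with index below $h$. Between $x$ and $y$ it therefore changes by at most $2CN\delta v_h=v_h/2$, and it stays positive.

Finally, suppose $x^j=s_t$. By (a), the requirements of the next step would hold at $x$. So there is no next step, $P=(T,1)$, and $x^1=s_T$. □

We now build an instance with two agents in $\mathbb R^N$. The weights $p_z$ are left unnormalized, since a common factor changes nothing. There are $N+2$ states.

- Each coordinate $i$, in register $\ell$, is a state with squared error, weight $p_i=\sqrt{v_\ell}$, and the unit vector $\mathbf e_i$ as target.
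- State $E$ has squared error, a large weight $p_E$, and target $r_E=(2/N)\mathbf 1$. Note that $\|r_E-\mathbf e_i\|=1$.
- State $A$ has weight $\eta=\delta/(6C)$. Up to an additive constant that makes its minimum zero,

$$f_A(\theta)=\eta\|\theta\|^2+(\mathbf 1^T\theta-1)_+^2+\phi(\theta),$$

$$\phi(\theta)=\max_{y\in\Omega}\Bigl\{\sum_ip_i(1+y_i)\theta_i-\Psi(y)-\tfrac14\sum_ip_i^2y_i^2\Bigr\}.\tag{9}$$

The conjugate of a closed $\mu$-strongly convex function is differentiable, and its gradient is the maximizing point and is $1/\mu$-Lipschitz [20]. Apply this in the variables $p_iy_i$, with $\mu=1/2$. Then $\phi$ is convex with a 2-Lipschitz gradient, and $\partial_i\phi=p_i(1+y_i)$ at the maximizer in (9). Hence (2) holds with condition number

$$1+(N+1)/\eta\le1000(NR)^4.\tag{10}$$

Every strict local minimum of this instance displays the end of the path.

**Lemma 6.2** *The numbers $\varepsilon$ and $p_E$ can be chosen independently of the strings so that the following holds. For a stable policy, put $x_i=1$ if state $i$ shares its agent with $A$, and $x_i=-1$ otherwise. Then $x^1=s_T$.*

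**Proof:** As $p_E\to\infty$, the control of the agent serving $E$ tends to $r_E$, and the other control does not change. There are finitely many policies and choices of strings. It is therefore enough to show that, for small $\varepsilon$, every full policy with $x^1\ne s_T$ has a strict violation in this limit.

Suppose $A$ and $E$ share an agent. The other control $\theta$ is a convex combination of the $\mathbf e_i$, so

$$f_A(r_E)-f_A(\theta)\ge1-\eta+\phi(r_E)-\phi(\theta).$$

As $\varepsilon\to0$, the function $\phi$ tends to zero uniformly on the unit ball. Thus $A$ strictly prefers the other agent.

Suppose instead that $A$ and $E$ are separated. Take $P=(t,j)$ from Lemma 6.1(iii). Write $\partial_i\psi_P=p_i^2a_i$, where $|a_i|\le C$. For small $\varepsilon$ we have $b:=\eta+\sum_{x_i=1}p_i\le2\eta$. Define

$$y_i=\frac{x_i-2ba_i}{1+b},\qquad\theta_i=p_i\left(a_i+\frac{y_i}2\right).$$

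Then $|y_i-x_i|\le b(2C+1)\le\delta$, so $\Psi(y)=\psi_P(y)$. If $\Psi$ is replaced by its minorant $\psi_P$, the expression in (9) is concave with zero gradient at $y$. Hence $y$ is the maximizer in (9).

For small $\varepsilon$ we also have $\mathbf 1^T\theta<1$. The total cost of the agent serving $A$ then has partial derivatives

$$2b\theta_i+p_i(y_i-x_i)=0,$$

so $\theta$ is its control.

Since $x^j\ne s_t$, some coordinate $i$ of register $j$ has $a_i=-x_i$. For it, $x_i\theta_i\le-p_i/3$. Now

$$\|\theta-\mathbf e_i\|^2-\|r_E-\mathbf e_i\|^2=\|\theta\|^2-2\theta_i.$$

Here $\|\theta\|^2=O(\varepsilon^2)$, while $p_i$ is a fixed multiple of $\varepsilon$. For small $\varepsilon$ the difference has the sign of $x_i$, so state $i$ strictly prefers the other agent. □

To add an agent, add a state with squared error, a very distant target, and then a sufficiently large weight. In any full policy, the control serving this state is near its target. The other controls lie in a bounded set that does not depend on the new state. In a stable policy the new state is therefore alone, and the old states form a stable policy of the old instance. Repeating this gives an instance with $K$ agents and $N+K$ states for which Lemma 6.2 holds. Only $f_A$ depends on the strings.

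It remains to show that a call reveals little. Regard $s_1$ as known. A *probe* at $y\in\Omega$ reveals $t$, $s_t$ and, if $t<T$, $s_{t+1}$, for each $t$ such that $\langle y^\ell,s_t\rangle>m/2$ for some $\ell$.

**Lemma 6.3** *Each call can be answered exactly with $O(N^2)$ probes.*

**Proof:** Suppose a step attains $\Psi(y')$ at some $y'\in\Omega$ with $\|y'-y\|_\infty\le1/4$. By Lemma 6.1(i), its requirements satisfy $\langle y^\ell,s\rangle>m-1-m/4\ge m/2$. By (b), a probe at $y$ reveals all its strings. The probe thus determines $\Psi$ on this neighborhood, as the maximum over the steps whose strings are known. It also gives a subgradient at $y$.

Each call involving $f_A$ reduces to finding the minimizer $y^*$ and the minimum of $\Psi+q$ on $\Omega$. Here $q$ is known, and $q-\frac14\sum_ip_i^2y_i^2$ is convex. For a value or gradient this follows from (9). A minimization with $\lambda_A>0$ is, after division by $\lambda_A$, a saddle point problem that is strongly convex in $\theta$ and strongly concave in $y$. Eliminating $\theta$ gives the stated form, and $y^*$ determines the optimal $\theta$. The additive constant in $f_A$ is found in the same way.

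By Lemma 6.1(ii), $y^*$ lies in the known convex body $\{y\in\Omega:q(y)\le\min_\Omega q+Cv_1\}$. On this body $\Psi+q$ varies by at most $2Cv_1$. After $k$ value and subgradient queries, the center of gravity method has error at most $(1-1/e)^{k/N}$ times the variation [21, Theorem 2.1].

Thus $O(N\log(CT))=O(N^2)$ probes give a point $\tilde y$ with error at most $v_{L+1}/64$. Strong convexity implies $\|\tilde y-y^*\|_\infty\le1/4$. A probe at $\tilde y$ then determines $y^*$ and the minimum exactly. □

**Proof of Theorem 6.1:** Choose the strings independently and uniformly, and fix the random bits of the algorithm. Simulate its calls by Lemma 6.3, and add a last probe at the vector $x$ defined by its output. Suppose fewer than $T$ probes are made.

Consider a modified run in which the $k$th probe examines only $s_1,\dots,s_k$. Stop this run if the answers become inconsistent. Its $k$th probe point $y$ depends only on $s_1,\dots,s_k$. For $t>k$, Hoeffding's inequality bounds the probability that $\langle y^\ell,s_t\rangle>m/2$ by $e^{-m/32}\le T^{-5}$. The probability that this happens for some $k$, $t>k$ and $\ell$ is at most $T^2(L+1)T^{-5}\le1/4$.

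Outside this event the modified and true runs coincide, and $x^1\ne s_T$. By Lemma 6.2 the output is then not a strict local minimum. Success with probability $1/2$ therefore requires at least $T$ probes, and hence $\Omega(T/N^2)$ calls.

Finally, take

$$R=\lfloor\kappa^{1/700}\rfloor,\qquad L=\left\lfloor\sqrt{M/(700\ln R)}\right\rfloor.$$

For large $M$, the range of $\kappa$ gives $R\ge2$ and $L\ge1$. Then $N\le350L^2\ln R\le M/2$, so there are at most $M$ states. The bound (10) is at most $\kappa$ because $\kappa\ge M^5$. Since $\log T=L\log R=\Omega(\sqrt{M\log\kappa})$, the factor $N^2$ is absorbed. □

## 7 Discussion

For fixed $K$ and $M^5\le\kappa\le2^M$, Theorems 5.2 and 6.1 determine the number of calls needed to find a strict local minimum of (1). It is $2^{\Theta(\sqrt{M\log\kappa})}$. Randomization and fractional policies cannot improve the order of the exponent, and no schedule for $\gamma$ makes an interior point alternation polynomial on this class.

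Szymanski and Lemmon also asked how degenerate solutions with a uniform policy could be avoided. Algorithm 4.1 never returns one, since every agent is used and every state strictly prefers its own agent.

Three questions remain. First, when $K$ grows, the two exponents differ by a factor $\sqrt{\log K}$. Second, the lower bound uses a non-quadratic measure accessed through calls, so it does not show that Corollaries 5.1 and 5.2 are optimal. Third, the faces used here rely on the product structure of the constraints, and we do not know whether a similar bound holds for general constraints $A\mathbf x=\mathbf b$, $\mathbf x\ge0$.

## A Appendix

This appendix proves two supporting facts. The first characterizes strict local minima. Related statements appear in [4].

**Lemma A.1** *A point $(Q,\theta)$ is a strict local minimum of (1) if and only if $Q$ is a stable policy and $\theta$ consists of its optimal controls.*

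**Proof:** At a strict local minimum, $Q$ is a strict local minimizer of a linear function on a product of simplices. Each state therefore has a unique cheapest agent and chooses it with probability one. No agent is unused, since its control could then be varied at no cost. By convexity, the controls are optimal for $Q$.

Conversely, the strict preferences of a stable policy persist for $\theta'$ near $\theta$. For every feasible $Q'$ we then have

$$\overline D(Q',\theta')\ge\overline D(Q,\theta')\ge\overline D(Q,\theta).$$

Equality throughout forces $Q'=Q$ and, by (3), $\theta'=\theta$. □

The second fact supplies the initial policy. It uses the threshold method for weighted center problems [22].

**Lemma A.2** *A full policy of cost at most $2\kappa MD^*$ can be found from the targets and probabilities with polynomially many arithmetic operations.*

**Proof:** Given $t\ge0$, scan the states in order of nonincreasing probability. Select $z$ if $p_z\|r_z-r_y\|^2>t$ for every previously selected $y$.

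Let $t=2D^*$. Two selected states sharing a control would cost at least $\min\{p_y,p_z\}\|r_z-r_y\|^2/2>D^*$. An optimal policy therefore gives them different agents, and at most $K$ states are selected.

The scan is unchanged if $t$ is rounded down to a member of the set $\{p_z\|r_z-r_y\|^2:y,z\in Z\}$. Trying these values finds a $t\le2D^*$ for which at most $K$ states are selected. Use their targets as controls, and give each state to the nearest one. By (3), each state costs at most $\kappa t$.

While some agent is unused, give it a state from an agent that has at least two. This does not increase $F$. □
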